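# A short proof of the sums of squares certificates for polynomial optimization on a smooth variety

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_1,\dots,f_p\in\mathbb Q[X_1,\dots,X_n]$ generate a radical ideal whose complex zero set $V$ is smooth and equidimensional, and let $f\in\mathbb Q[X_1,\dots,X_n]$. Greuet, Guo, Safey El Din and Zhi proved that, in generic coordinates, every strict lower bound for $f$ on $V\cap\mathbb R^n$ is certified by identities modulo ideals of polar type. These identities involve sums of squares and one value $B$ taken by $f$ on $V\cap\mathbb R^n$. The infimum need not be attained.

We give a short proof of their theorem under the same assumptions. The geometric part follows from the generic continuity of semi-algebraic functions and one dimension count. The certificates are obtained from the classical Positivstellensatz by a reduction to one variable. Neither the properness theorems for polar varieties nor Schweighofer's representation theorem is used.

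*Key words:* Polynomial optimization, sums of squares, polar varieties, Positivstellensatz

## 1. Introduction

*Motivation and problem statement.* Given an algebraic variety $V\subset\mathbb C^n$ and a polynomial $f$, both defined over $\mathbb Q$, we want to certify lower bounds on
$$f^\star=\inf_{x\in V\cap\mathbb R^n}f(x).$$
Identities involving sums of squares are convenient certificates because semidefinite programming can search for them. To guarantee that they exist, one replaces $V$ by smaller varieties on which $f$ has the same infimum. The critical locus of $f$ is enough when $f^\star$ is attained, but not in general.

Greuet, Guo, Safey El Din and Zhi (2012) showed that, for smooth equidimensional $V$, it suffices to add finitely many curves attached to generic linear projections. Our purpose is to prove their theorem from textbook results alone.

*Prior works.* Nie et al. (2006) gave certificates modulo the gradient ideal for attained infima. Schweighofer (2006) and Hà and Phạm (2009) treated unattained infima using gradient tentacles and tangency varieties. Linear projections were used by Guo et al. (2010) for $V=\mathbb C^n$, and then by Greuet et al. (2012) under constraints.

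The proof of Greuet et al., the only one we know, has two substantial ingredients.

- The first is the theory of polar varieties of Safey El Din and Schost (2003). Its Noether position argument is repeated over $\mathbb Q(t)$ and specialized to the fibers $f=t$, whose ideals are first shown to be radical for almost all $t$. A theorem of Jelonek (1999) then controls the values of $f$ at infinity. Greuet and Safey El Din (2014) also rely on such properness statements.
- The second is the representation theorem of Schweighofer (2006, Theorem 9). It rests on the theory of iterated rings of bounded elements (Schweighofer, 2003) and on the representation theorem for archimedean preorderings.

We replace the first ingredient by minimizing the distance to a hyperplane on a slice of a sublevel set of $f$, together with a dimension count. We replace the second by two explicit identities and an elementary inequality in one variable.

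Several ideas are borrowed. The varieties, and the division into a geometric and an algebraic statement, are those of Greuet et al. Our Proposition 1.4 is a special case of Schweighofer's theorem, so only its proof is new. Manipulating a Positivstellensatz denominator goes back to Berr and Wörmann (2001). The high even power in Section 4.2 is adapted from Schweighofer (2005, Lemma 8) and Averkov (2013, Lemma 7). The dimension bound for polar curves is known (see Greuet and Safey El Din, 2014), and we obtain it by the standard method of incidence varieties. Finally, our minimization argument is related to the closedness of generic linear images of closed semi-algebraic sets (Dinh et al., 2020), but does not use it.

*Basic definitions, assumptions and notations.* Write $\mathbf X=(X_1,\dots,X_n)^t$. A family $\mathbf F=(f_1,\dots,f_p)\subset\mathbb Q[\mathbf X]$ satisfies assumption $\mathbf R$ when $\langle\mathbf F\rangle$ is radical and its zero set $V=V(\mathbf F)\subset\mathbb C^n$ is smooth and equidimensional, say of dimension $d$. At each $y\in V$, the tangent space $T_yV$ is then the kernel of the Jacobian matrix of $\mathbf F$ and has dimension $d$. For $\mathbf A\in GL_n(\mathbb C)$ and a polynomial $g$, put $g^{\mathbf A}=g(\mathbf{AX})$.

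**Notations 1.1.** For $0\le i\le d$, the family $\mathsf M_i^{\mathbf A}$ consists of

- $f_1^{\mathbf A},\dots,f_p^{\mathbf A}$;
- the variables $X_j$ with $1\le j<i$;
- when $i<d$, the minors of size $n-d+1$ of the Jacobian matrix of $(f_1^{\mathbf A},\dots,f_p^{\mathbf A},f^{\mathbf A})$ with respect to $X_{i+1},\dots,X_n$.

We put $W^{\mathbf A}=\bigcup_{i=0}^dV(\mathsf M_i^{\mathbf A})$.

Besides Hilbert's Nullstellensatz, the implicit function theorem and basic properties of varieties, we use three classical facts.

**(F1)** *Positivstellensatz of Krivine and Stengle* (Bochnak et al., 1998, Theorem 4.4.2). If $g\in\mathbb R[\mathbf X]$ is strictly positive at every real zero of an ideal $I\subset\mathbb R[\mathbf X]$, then $sg=1+s' \bmod I$ for some sums of squares $s,s'$.

**(F2)** *Cell decomposition* (van den Dries, 1998, Chapters 2 and 3). Consider a real-valued function on a subset of $\mathbb R^N$ whose graph is defined by a first-order formula over the ordered field $\mathbb R$. Its domain is a finite union of cells on each of which it is continuous. Each cell is either open or contained in the zero set of a non-zero polynomial.

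**(F3)** *Dimension of fibers* (Shafarevich, 1977, Chapter I, §6). Let $\Gamma\to E$ be a regular map from a constructible set to a complex variety. If all fibers have dimension at most $e$, then $\dim\Gamma\le\dim E+e$. If $E$ is irreducible, the non-empty fibers over some non-empty Zariski open subset of $E$ have dimension at most $\dim\Gamma-\dim E$.

*Statement of the main results.* For $a,B\in\mathbb R$, property $\mathsf{SOS}(f^{\mathbf A}-a,\mathsf M^{\mathbf A},B)$ means that for every $0\le i\le d$ there are sums of squares $S_i,T_i\in\mathbb R[\mathbf X]$ with
$$f^{\mathbf A}-a=S_i+T_i\,(B-f^{\mathbf A})\mod\langle\mathsf M_i^{\mathbf A}\rangle.\tag{1}$$

**Theorem 1.2** (Greuet et al., 2012, Theorem 1.2). *Assume that $\mathbf F$ satisfies $\mathbf R$, and let $f\in\mathbb Q[\mathbf X]$ and $B\in f(V\cap\mathbb R^n)$. There is a non-empty Zariski open set $\mathscr O\subset GL_n(\mathbb C)$ such that, for every $\mathbf A\in\mathscr O\cap GL_n(\mathbb Q)$ and every $a\in\mathbb R$:*

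*(a) $\mathsf{SOS}(f^{\mathbf A}-a,\mathsf M^{\mathbf A},B)$ implies $a\le f^\star$;*

*(b) $a<f^\star$ implies $\mathsf{SOS}(f^{\mathbf A}-a,\mathsf M^{\mathbf A},B)$.*

We deduce the theorem from two independent propositions, both proved in full below.

**Proposition 1.3.** *Assume that $\mathbf F$ satisfies $\mathbf R$, and let $f\in\mathbb Q[\mathbf X]$. There is a non-empty Zariski open set $\mathscr O\subset GL_n(\mathbb C)$ such that, for every $\mathbf A\in\mathscr O\cap GL_n(\mathbb Q)$:*

*(1) for each $t\in f(V\cap\mathbb R^n)$, some $x\in W^{\mathbf A}\cap\mathbb R^n$ satisfies $f^{\mathbf A}(x)\le t$;*

*(2) for each $0\le i\le d$ and each $h\in\mathbb R[\mathbf X]$, some non-zero $P\in\mathbb R[Y,U]$ satisfies $P(f^{\mathbf A},h)\in\langle\mathsf M_i^{\mathbf A}\rangle$.*

**Proposition 1.4.** *Let $g\in\mathbb R[\mathbf X]$ be strictly positive at every real zero of an ideal $I\subset\mathbb R[\mathbf X]$. Assume that for each $h\in\mathbb R[\mathbf X]$, some non-zero $P\in\mathbb R[Y,U]$ satisfies $P(g,h)\in I$. Then, for all real $b>0$ and $\varepsilon>0$, there are sums of squares $S,T$ with*
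$$g+\varepsilon=S+T\,(b-g)\mod I.$$

*Proof of Theorem 1.2.* Take $\mathscr O$ from Proposition 1.3.

(a) Let $t\in f(V\cap\mathbb R^n)$ with $t\le B$. By assertion (1), some $V(\mathsf M_i^{\mathbf A})$ has a real point $x$ with $f^{\mathbf A}(x)\le t\le B$. Evaluating identity (1) at $x$ gives $a\le f^{\mathbf A}(x)\le t$. The infimum of these values $t$ is $f^\star$.

(b) Choose $c$ with $a<c<f^\star$, and recall that $f^\star\le B$. By assertion (2), Proposition 1.4 applies to each $I=\langle\mathsf M_i^{\mathbf A}\rangle$ with $g=f^{\mathbf A}-c$, $b=B-c$ and $\varepsilon=c-a$. Its conclusion is identity (1). $\square$

*Structure of the paper.* Section 2 derives Proposition 1.3 from two genericity lemmas, whose proofs form Section 3. Section 4 proves Proposition 1.4.

## 2. Proof of Proposition 1.3

### 2.1. Auxiliary results on polar varieties

We keep $V$ fixed and move the coordinates. Let $\ell_1,\dots,\ell_n$ be the rows of $\mathbf A^{-1}$, viewed as linear forms, so that $y=\mathbf Ax$ means $x_j=\ell_j(y)$ for all $j$. For $0\le i\le d$, let $Z_i^{\mathbf A}$ be the image of $V(\mathsf M_i^{\mathbf A})$ under $x\mapsto\mathbf Ax$.

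**Lemma 2.1.** *Let $y\in V$ satisfy $\ell_j(y)=0$ for $1\le j<i$.*

*(i) The point $y$ lies in $Z_i^{\mathbf A}$ if and only if $\mathrm d_yf,\ell_1,\dots,\ell_i$ are linearly dependent on $T_yV$.*

*(ii) If $\mathbf A$ and $y$ are real and $y\notin Z_i^{\mathbf A}$, then the image of the map $(f,\ell_1,\dots,\ell_i):V\cap\mathbb R^n\to\mathbb R^{i+1}$ contains a neighborhood of its value at $y$.*

*Proof.* (i) For $i=d$ both conditions always hold, since $\dim T_yV=d$. Let $i<d$. The Jacobian matrix of Notations 1.1, evaluated at $\mathbf A^{-1}y$, has $n-i$ columns. Its minors of size $n-d+1$ therefore vanish exactly when its kernel has dimension at least $d-i$. The map $v\mapsto\mathbf A(0,v)$ identifies this kernel with the common kernel of the $i+1$ forms on $T_yV$. That space has dimension at least $d-i$ exactly when the forms are dependent.

(ii) Near $y$, the set $V\cap\mathbb R^n$ is a manifold whose tangent space has complexification $T_yV$. By (i), the map is a submersion at $y$. $\square$

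### 2.2. Genericity lemmas and proof of Proposition 1.3

For $\mathbf A\in GL_n(\mathbb R)$ and $0\le i\le d$, define
$$m_i(\mathbf A)=\inf\{f(y)\mid y\in V\cap\mathbb R^n,\ \ell_1(y)=\dots=\ell_i(y)=0\}\in[-\infty,+\infty],$$
with $\inf\emptyset=+\infty$. In particular $m_0(\mathbf A)=f^\star$.

**Lemma 2.2.** *There is a non-empty Zariski open set $\mathscr O_1\subset GL_n(\mathbb C)$ such that $m_0,\dots,m_d$ are continuous at every point of $\mathscr O_1\cap GL_n(\mathbb R)$.*

**Lemma 2.3.** *There is a non-empty Zariski open set $\mathscr O_2\subset GL_n(\mathbb C)$ such that $\dim(Z_j^{\mathbf A}\setminus Z_{j-1}^{\mathbf A})\le1$ for all $\mathbf A\in\mathscr O_2$ and $1\le j\le d$.*

Put $\mathscr O=\mathscr O_1\cap\mathscr O_2$. Fix $\mathbf A\in\mathscr O\cap GL_n(\mathbb Q)$, and write $Z_i=Z_i^{\mathbf A}$.

*Proof of assertion (1).* We need a real point $y$ of some $Z_i$ with $f(y)\le t$. If $t=f^\star$, then $f$ has a minimizer, and it lies in $Z_0$ by Lemma 2.1(ii).

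Assume now that $t>f^\star$. After decreasing $t$ slightly, we may also assume that it differs from every $m_i(\mathbf A)$. If $m_d(\mathbf A)<t$ we are done, because every point of $V$ where $\ell_1,\dots,\ell_d$ vanish lies in $Z_d$. Otherwise there is an index $1\le i\le d$ with
$$m_{i-1}(\mathbf A)<t<m_i(\mathbf A).$$
By the left inequality, the closed set
$$K=\{y\in V\cap\mathbb R^n\mid f(y)\le t,\ \ell_1(y)=\dots=\ell_{i-1}(y)=0\}$$
is not empty.

By Lemma 2.2, there is $\eta>0$ such that the right inequality persists when the row $\ell_i$ of $\mathbf A^{-1}$ is replaced by any real form $\ell$ with $\|\ell-\ell_i\|<\eta$. Hence no such $\ell$ has a zero on $K$. In particular $0\notin K$. For $y\in K$, the form $\ell_i-\ell_i(y)\langle y,\cdot\rangle/\|y\|^2$ vanishes at $y$, and its distance to $\ell_i$ is $|\ell_i(y)|/\|y\|$. Therefore
$$|\ell_i(y)|\ge\eta\|y\|>0\qquad\text{for all }y\in K.$$

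It follows that $|\ell_i|$ attains a positive minimum on $K$, at some point $y$. If $y\notin Z_i$, Lemma 2.1(ii) gives a point of $V\cap\mathbb R^n$ with the same values of $f,\ell_1,\dots,\ell_{i-1}$ and a smaller value of $|\ell_i|$. That point lies in $K$, a contradiction. So $y\in Z_i$ and $f(y)\le t$. $\square$

*Proof of assertion (2).* By Lemma 2.1(i), the restriction of $f$ to the smooth locus of any irreducible component of $Z_0$ has zero differential. Thus $f$ is constant on each component, and $f(Z_0)$ is finite. Moreover,
$$Z_i\subset Z_0\cup\bigcup_{j=1}^{i}(Z_j\setminus Z_{j-1}).$$
By Lemma 2.3, the image of $(f^{\mathbf A},h):V(\mathsf M_i^{\mathbf A})\to\mathbb C^2$ is therefore covered by finitely many lines $Y=\text{constant}$ and an algebraic set of dimension at most one. So some non-zero $P_0\in\mathbb C[Y,U]$ vanishes on this image. The product $P_0\overline{P_0}$ has real coefficients, and by the Nullstellensatz one of its powers is the required $P$. $\square$

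## 3. Genericity properties

### 3.1. Proof of Lemma 2.2

Identify $[-\infty,+\infty]$ with $[-1,1]$ through $u\mapsto u/(1+|u|)$. The definition of an infimum is a first-order formula, so (F2) applies to each $m_i$ on $GL_n(\mathbb R)\subset\mathbb R^{n^2}$. Choose a non-zero polynomial that vanishes on all the non-open cells of these $d+1$ decompositions. Let $\mathscr O_1$ be the subset of $GL_n(\mathbb C)$ where it does not vanish. $\square$

### 3.2. Proof of Lemma 2.3

Fix $j$, and consider the constructible set
$$\Gamma=\{(y,\mathbf A)\in V\times GL_n(\mathbb C)\mid y\ne0,\ y\in Z_j^{\mathbf A}\setminus Z_{j-1}^{\mathbf A}\}.$$
We bound its fiber over a point $y\neq0$, using the rows of $\mathbf A^{-1}$ as coordinates.

- Each of $\ell_1,\dots,\ell_{j-1}$ vanishes at $y$, so it lies in a fixed hyperplane.
- By Lemma 2.1(i), the $j$ forms $\mathrm d_yf,\ell_1,\dots,\ell_{j-1}$ are independent on $T_yV$, and the restriction of $\ell_j$ lies in their span. Once the earlier rows are chosen, $\ell_j$ is thus confined to a subspace of codimension $d-j$.

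The fiber has dimension at most $n^2-(j-1)-(d-j)=n^2-d+1$. By (F3), $\dim\Gamma\le n^2+1$. By (F3) again, the fibers of $\Gamma\to GL_n(\mathbb C)$ have dimension at most one over a non-empty Zariski open set. Restoring the point $y=0$ does not affect this bound. Let $\mathscr O_2$ be the intersection of these open sets for $1\le j\le d$. $\square$

## 4. Proof of Proposition 1.4

We compute in the ring $\mathbb R[\mathbf X]/I$. Let $Q$ be the set of its elements of the form $S+T(b-g)$, with $S,T$ sums of squares. It contains all squares and is closed under addition and multiplication. It also contains $\lambda-g$ for every real $\lambda\ge b$. We must show that $g+\varepsilon\in Q$.

### 4.1. A denominator in one variable

The first step replaces the denominator $s$ of (F1) by a polynomial in $g$.

**Lemma 4.1.** *There is $q\in\mathbb R[Y]$, strictly positive on $(-\infty,0]$, such that $q(g)\,g\in Q$.*

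*Proof.* By (F1), there is $s\in Q$ with $sg\in1+Q$. Fix a real number $r\le0$ and put $h=s^2(g-r)$. Since $s(g-r)=sg+|r|s\in1+Q$, we have
$$h=s\cdot s(g-r)\in Q,\qquad gh=sg\cdot s(g-r)\in1+Q.$$

Take $P\ne0$ with $P(g,h)=0$. Choose a real $\lambda\ge b$ such that $P(Y,1/\lambda)$ is not the zero polynomial; only finitely many values are excluded. The element $\sigma=\lambda h-1$ satisfies
$$\sigma=(\lambda-g)h+(gh-1)\in Q,\qquad \sigma g=\lambda(gh-1)+(\lambda-g)\in Q.\tag{2}$$

Write $P(Y,1/\lambda)=(Y-r)^kq_r(Y)$ with $q_r(r)\ne0$. Modulo $\sigma$ we have $h=1/\lambda$, so $(g-r)^kq_r(g)=0$. Modulo $\sigma$ we also have $\lambda s^2(g-r)=1$, so $g-r$ is invertible. Hence $q_r(g)=\sigma w$ for some $w$, and (2) gives
$$q_r(g)^2\,g=w^2\cdot\sigma\cdot\sigma g\in Q.$$
Now take $q=q_0^2+\sum_rq_r^2$, where $r$ runs over the finitely many negative roots of $q_0$. $\square$

### 4.2. Removing the denominator

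Take $q$ from Lemma 4.1. Being a polynomial, it is bounded below on $(-\infty,0]$ by a constant $\delta>0$. For $N\in\mathbb N$, put
$$\theta(Y)=\left(\frac{b-Y}{b+\varepsilon/2}\right)^{2N},\qquad \varphi(Y)=Y+\varepsilon-\theta(Y)\,q(Y)\,Y.$$
For large $N$, the polynomial $\varphi$ is non-negative on $(-\infty,b]$:

- On $(-\infty,-\varepsilon]$, we have $\theta q\ge\delta\left(\frac{b+\varepsilon}{b+\varepsilon/2}\right)^{2N}\ge1$ for large $N$, so $\varphi=\varepsilon+|Y|(\theta q-1)>0$.
- On $[-\varepsilon,0]$, both $Y+\varepsilon$ and $-\theta qY$ are non-negative.
- On $[0,b]$, we have $Y+\varepsilon\ge\varepsilon$, while $\theta qY$ tends uniformly to $0$ as $N\to\infty$.

Fix such an $N$. The real roots of $\varphi$ smaller than $b$ have even multiplicity. Factoring over $\mathbb R$, we see that $\varphi$ is a sum of squares times a product of factors $\lambda-Y$ with $\lambda\ge b$. Thus $\varphi(g)\in Q$. Since $\theta$ is a square,
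$$g+\varepsilon=\varphi(g)+\theta(g)\cdot q(g)\,g\in Q.$$
This proves Proposition 1.4 and completes the proof of Theorem 1.2. $\square$
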